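# A Short Convergence Proof for Newton-KKT Interior-Point Methods in Indefinite Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorem of Absil and Tits for their affine-scaling and barrier-based Newton-KKT algorithms. One argument covers both algorithms. If the active constraint gradients are linearly independent and the stationary points are isolated, any accumulation point of the primal iterates is a Karush-Kuhn-Tucker (KKT) point and is the limit of the whole sequence. Primal-dual convergence is q-quadratic if, in addition, strict complementarity holds, the multipliers do not exceed the algorithm's cap, and the reduced Hessian exceeds its regularization threshold. The proof rests on bounds that remain valid however small the multiplier estimates become. A separate elementary argument shows that isolation can be dropped, and that linear independence is needed only at the accumulation point.

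**Key words.** interior-point algorithms, indefinite quadratic programming, Newton-KKT, global convergence, quadratic convergence

## 1 Introduction

This note concerns the quadratic program

$$(P)\qquad \text{minimize } f(x):=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad Ax\le b,\quad x\in\mathbb R^n,$$

where $A$ is $m\times n$ and the symmetric matrix $H$ may be indefinite. Absil and Tits [AT07] introduced two feasible interior-point methods for $(P)$: the affine-scaling Algorithm A1 and the barrier-based Algorithm A2. Their main result has two parts. First, if the active constraint gradients are linearly independent and the stationary points are isolated, all accumulation points are KKT points (Theorems 3.9 and 4.9 there). Second, convergence to a strictly complementary local minimizer is q-quadratic, provided two algorithm parameters are compatible with that minimizer (Theorems 3.14 and 4.14).

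The algorithms and their analysis descend from the work of Panier, Tits and Herskovits [PTH88], by way of [TZ94, BT03, TWB+03]. Related methods were later analyzed for linear and convex quadratic programs [TAW06, LT19]. For A1 and A2 on indefinite problems, the proof in [AT07] is the only one we know.

That proof passes to the limit in the Newton-KKT matrix. The limit may be singular when multiplier estimates vanish, so the argument splits into cases along nested subsequences. Convergence of the whole sequence is proved twice, once for a non-KKT accumulation point and once for a strictly complementary one. The rate is deduced from a perturbation result for Newton's method quoted from [TZ94]. The development is then repeated for A2.

The proof below avoids these steps by means of three observations.

1. The condensed matrix is uniformly positive definite by construction. Together with linear independence, this bounds the search direction and the new multipliers, however small the current multipliers are. The singular part of the barrier term is cancelled by an explicit shift of the direction (Lemma 2.1).
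2. Consequently the steps tend to zero near *every* accumulation point, and convergence of the whole sequence can be proved first, and only once. A single inner product then shows that the directions tend to zero, without strict complementarity. The global analysis never takes a limit of matrices.
3. The KKT equations are bilinear, so the error after a full step has an exact formula, which gives the rate.

Two devices are retained from [PTH88, AT07]. One is to examine two consecutive iterations together. The other is to note that a negative multiplier estimate makes the corresponding slack increase.

We also show that the isolation assumption is unnecessary for A1 and A2. Qi and Qi [QQ00] avoided such an assumption for a different method, based on the Fischer-Burmeister function; here the algorithms are left unchanged.

Section 2 states the algorithms and derives the basic estimates. Section 3 proves the theorem of [AT07] in full. Section 4, on which nothing earlier depends, removes the isolation assumption, and Section 5 concludes. Norms are Euclidean unless marked otherwise, $\mathrm{Id}$ is the identity matrix, and $\succeq$ is the positive semidefinite order.

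## 2 Problem Definition and Algorithm Statement

Write $a_i^{\mathrm T}$, $i\in I:=\{1,\dots,m\}$, for the rows of $A$, and $s_i(x):=b_i-\langle a_i,x\rangle$ for the slacks. The feasible set is $\mathcal F$, and $I(x):=\{i:s_i(x)=0\}$. As in [AT07], $x^*\in\mathcal F$ is *stationary*, with *multiplier* $z^*\in\mathbb R^m$, if

$$\nabla f(x^*)+A^{\mathrm T}z^*=0,\qquad z_i^*s_i(x^*)=0\quad\forall i\in I. \tag{1}$$

It is a *KKT point* if this holds with $z^*\ge0$. We call $x^*\in\mathcal F$ *regular* if the vectors $a_i$, $i\in I(x^*)$, are linearly independent. A regular stationary point has only one multiplier.

We state the two algorithms together. The iteration index $k$ is dropped whenever only one iteration is involved. Thus $s_i:=s_i(x)$, $\rho_i:=z_i/s_i$ and $z_{\min}:=\min_i z_i$ refer to the current pair $(x,z)=(x^k,z^k)$.

**Algorithms A1 and A2** [AT07].

*Parameters.* $\beta,\theta\in(0,1)$; $\underline z,z_{\rm u},\sigma,\bar\varphi>0$; $\gamma>1$; $\nu>2$; $\psi\in(1,2)$.

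*Data.* $x^0$ with $Ax^0<b$, and $z^0>0$. Initially $\bar I:=\emptyset$ and $\bar E:=\mathrm{Id}$.

*Step 1. Modified Hessian.* If $H\succeq\sigma\,\mathrm{Id}$, set $W:=H$ and go to Step 2. Otherwise, perform a *reset* if

- $\rho_i\le\bar\alpha_i$ for some $i\in\bar I$, or
- $\bar E\ne0$, and either $\bar I=\emptyset$ or $\rho_i\ge\gamma^2\bar\alpha_i$ for some $i\in\bar I$.

A reset puts $\bar I:=\{i:\rho_i\ge1\}$ and $\bar\alpha_i:=\rho_i/\gamma$ for $i\in\bar I$. It then selects $\bar E$ with

$$0\preceq\bar E\preceq(\|H\|_{\rm F}+\sigma)\mathrm{Id},\qquad H+\sum_{i\in\bar I}\bar\alpha_ia_ia_i^{\mathrm T}+\bar E\succeq\sigma\,\mathrm{Id},$$

taking $\bar E=0$ whenever possible. With or without a reset, set $W:=H+\bar E$.

*Step 2. Search direction.* Consider the system

$$Wd+A^{\mathrm T}\zeta=-\nabla f(x),\qquad z_i\langle a_i,d\rangle-s_i\zeta_i=-\mu\quad\forall i\in I. \tag{2}$$

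Let $(p,\eta)$ be its solution for $\mu=0$, and stop if $p=0$. In A1, set $\mu:=0$. In A2, with $q:=\sum_i\eta_i/z_i$, set

$$\mu:=\min\Big\{\bar\varphi\|p\|^\nu z_{\min},\ \frac{(1-\theta)|\langle\nabla f(x),p\rangle|}{q}\Big\}, \tag{3}$$

omitting the second entry if $q\le0$. Let $(d,\zeta)$ solve (2) for this $\mu$, and put $\delta:=-\langle\nabla f(x),d\rangle$.

*Step 3. Updates.* Let $\bar t:=\min\{s_i/\langle a_i,d\rangle:\langle a_i,d\rangle>0\}$, where $\min\emptyset=\infty$. Let $\tau:=\psi|\delta|/\langle d,Hd\rangle$ if $\langle d,Hd\rangle>0$, and $\tau:=\infty$ otherwise. Set

$$t:=\min\big\{\max\{\beta\bar t,\ \bar t-\|d\|\},\ 1,\ \tau\big\},\qquad x^{k+1}:=x+td. \tag{4}$$

With $\zeta_-:=\min\{\zeta,0\}$ componentwise and $r:=\|d\|^2+\|\zeta_-\|^2$, set

$$z_i^{k+1}:=\Pi(r,\zeta_i):=\min\big\{\max\{\min\{r,\underline z\},\ \zeta_i\},\ z_{\rm u}\big\}\quad\forall i\in I. \tag{5}$$

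□

Our $d$ is the vector called $\Delta x^k$ in A1 and $\Delta x^{\mu,k}$ in A2. (In formula (29) of [AT07] we read $\Delta x^{\mu,k}$ in the denominator, as the proofs there do.)

A few facts follow directly from the definitions. Step 1 keeps $W$ bounded, with $W\succeq H$, and leaves $\rho_i\ge\bar\alpha_i$ for $i\in\bar I$. Hence

$$S:=W+\sum_{i\in I}\rho_ia_ia_i^{\mathrm T}\succeq\sigma\,\mathrm{Id}.$$

Eliminating the multipliers shows that (2) is uniquely solvable, with

$$Sp=-\nabla f(x),\qquad \eta_i=\rho_i\langle a_i,p\rangle,\qquad S(d-p)=-\mu\sum_{i\in I}\frac{a_i}{s_i}. \tag{6}$$

In particular, the algorithms stop only where $\nabla f(x)=0$, which is a KKT point. **From now on we assume that they do not stop.**

By (6), $\delta=\langle p,Sd\rangle=\langle p,Sp\rangle-\mu q$. The choice of $\mu$ therefore gives

$$\delta\ge\theta\langle p,Sp\rangle\ge\theta\sigma\|p\|^2>0. \tag{7}$$

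Thus $d\neq0$, $r>0$ and $0<t<\bar t$. So the slacks and $z^k$ stay positive, and $z^k$ is bounded by (5). Since $t\le\tau$,

$$f(x^k)-f(x^{k+1})=t\delta-\tfrac12t^2\langle d,Hd\rangle\ge(1-\psi/2)\,t\delta. \tag{8}$$

The original A1 has no $\tau$ in (4). This makes no difference, because $\mu=0$ gives $\delta=\langle d,Sd\rangle\ge\langle d,Hd\rangle$ and so $\tau>1$. Finally, $\mu\ge0$ in (2) yields

$$z_i\langle a_i,d\rangle\le s_i\zeta_i\quad\forall i\in I. \tag{9}$$

The following lemma carries the analysis. It requires no positive lower bound on $z$.

**Lemma 2.1** *Let $x^*\in\mathcal F$ be regular, and let $B$ be a closed ball about $x^*$ on which $s_i(\cdot)>0$ for all $i\notin I(x^*)$. Uniformly over the iterations with $x^k\in B$:*

*(i) $d$ and $\zeta$ are bounded, and $\|d\|^2=O(\delta)$;*

*(ii) $\nabla f(x)+A^{\mathrm T}\zeta=O(\|d\|)$, and $s_i\zeta_i=O(\|d\|)$ for all $i\in I$;*

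*(iii) $\psi/\tau\le1+O(\delta^{\nu/2-1})$, and $z_{\min}=O(t)$.*

*Proof.* Put $J:=I(x^*)$. On $B$, the gradient $\nabla f$ is bounded, and so is $1/s_i$ for $i\notin J$. By (6), $p$ is bounded. Since $0\le\mu/z_i\le\bar\varphi\|p\|^\nu$, regularity provides a vector $v=O(\|p\|^\nu)$ with $\langle a_i,v\rangle=\mu/z_i$ for all $i\in J$. By (6),

$$S(d-p+v)=Wv+\sum_{i\in I}\frac{z_i\langle a_i,v\rangle-\mu}{s_i}\,a_i .$$

The terms with $i\in J$ vanish, so the right-hand side is $O(\|p\|^\nu)$. Hence $d=p+O(\|p\|^\nu)=O(\|p\|)$. Thus $d$ is bounded and, by (7), $\|d\|^2=O(\delta)$.

Next, $\mu=O(\|p\|^2)=O(\delta)=O(\|d\|)$, so (ii) can be read off from (2). By (ii), $\zeta_i$ is bounded for $i\notin J$, and therefore so is $\sum_{i\in J}\zeta_ia_i$. Regularity now bounds $\zeta$, completing (i).

For (iii), use both equations in (2), and then (7), to get

$$\langle d,Hd\rangle\le\langle d,Wd\rangle=\delta-\sum_i\frac{s_i\zeta_i^2}{z_i}+\sum_i\frac{\mu}{z_i}\zeta_i\le\delta+O(\delta^{\nu/2}).$$

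This is the first claim, and it shows that $\tau$ is bounded away from zero. If $\langle a_i,d\rangle>0$, then (9) gives $\zeta_i>0$ and $s_i/\langle a_i,d\rangle\ge z_i/\zeta_i$. As $\zeta$ is bounded, $\bar t$ is at least a fixed positive multiple of $z_{\min}$. Since $z_{\min}$ is bounded, the same is true of $t\ge\min\{\beta\bar t,1,\tau\}$. □

## 3 Convergence Analysis

Every statement below applies to both A1 and A2.

### 3.1 Global Convergence

**Lemma 3.1** *Suppose $x^k\to x^*$ along an infinite index set $K$, with $x^*$ regular. Then $x^*$ is stationary and, along $K$,*

$$x^{k+1}\to x^*,\qquad r_k\|d^{k+1}\|^2\to0. \tag{10}$$

*Proof.* The decreasing sequence $f(x^k)$ converges to $f(x^*)$, so $t_k\delta_k\to0$ along the whole sequence, by (8). Along $K$, Lemma 2.1(i) and $t_k\le1$ give

$$\|x^{k+1}-x^k\|^2\le t_k\|d^k\|^2=O(t_k\delta_k)\to0 .$$

Lemma 2.1 therefore applies at both $k$ and $k+1$ for large $k\in K$. By (5), $z_{\min}^{k+1}\ge\min\{r_k,\underline z,z_{\rm u}\}$. Since $r_k$ is bounded on $K$, it follows that $r_k=O(z^{k+1}_{\min})=O(t_{k+1})$. Hence $r_k\|d^{k+1}\|^2=O(t_{k+1}\delta_{k+1})\to0$.

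Because $r_k\ge\|d^k\|^2$, the smaller of $\|d^k\|$ and $\|d^{k+1}\|$ tends to zero along $K$. So there is a subsequence of iterations on which $x\to x^*$, $d\to0$ and the bounded vector $\zeta$ converges. On it, Lemma 2.1(ii) becomes (1) in the limit. □

The global assumptions of [AT07] are as follows.

**Assumption 1** *Every feasible point is regular.*

**Assumption 2** *Each stationary point has a neighborhood containing no other.*

**Theorem 3.2** *Let Assumptions 1 and 2 hold, and let $x^*$ be an accumulation point of $\{x^k\}$. Then $x^*$ is a KKT point and, with $z^*$ its multiplier,*

$$x^k\to x^*,\qquad d^k\to0,\qquad\zeta^k\to z^*,\qquad z_i^k\to\min\{z_i^*,z_{\rm u}\}\quad\forall i\in I.$$

*Proof.* (a) *The iterates converge.* This step is a standard argument; cf. [MS83]. By Lemma 3.1 all accumulation points are stationary, so some closed ball about $x^*$ contains no other accumulation point. Let $K$ index the iterates in that ball. Along $K$ we have $x^k\to x^*$, and hence $x^{k+1}\to x^*$ by (10). So $k+1\in K$ for all large $k\in K$, and the whole sequence converges to $x^*$.

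(b) *The directions tend to zero.* Let $z^*$ be the multiplier of the stationary point $x^*$. Since it is unique, Lemma 2.1(i)–(ii) shows that $\zeta^k\to z^*$ along any subsequence on which $d^k\to0$.

Suppose that $\|d^{k+1}\|$ is bounded away from zero for $k$ in an infinite set. Along that set $r_k\to0$, by (10). Hence, along that set, $\zeta^k\to z^*$ with $z^*\ge0$, and $z_i^{k+1}\to\Pi(0,z_i^*)=\min\{z_i^*,z_{\rm u}\}$. Since $\nabla f(x^{k+1})\to-A^{\mathrm T}z^*$ and $d^{k+1}$ is bounded, (9) gives

$$0<\delta_{k+1}=\sum_{i:\,z_i^*>0}z_i^*\langle a_i,d^{k+1}\rangle+o(1)\le\sum_{i:\,z_i^*>0}\frac{z_i^*\,\zeta_i^{k+1}}{z_i^{k+1}}\,s_i(x^{k+1})+o(1).$$

In the last sum the fractions are bounded and the slacks tend to zero. So $\delta_{k+1}\to0$ along the set, contradicting $\|d^{k+1}\|^2=O(\delta_{k+1})$. Therefore $d^k\to0$ and $\zeta^k\to z^*$.

(c) *The multiplier is nonnegative.* If $z_i^*<0$, then (9) gives $\langle a_i,d^k\rangle<0$ for all large $k$. The positive slack $s_i(x^k)$ then eventually increases, whereas by (1) it tends to zero. Hence $z^*\ge0$. Finally $r_k\to0$, and (5) gives the limit of $z^k$. □

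### 3.2 Local Rate of Convergence

Let $(x^*,z^*)$ be as in Theorem 3.2, and put $J:=I(x^*)$.

**Assumption 3** *$z_i^*>0$ for all $i\in J$.*

We also use the condition on $\sigma$ that appears in the rate theorems of [AT07]:

$$\langle v,Hv\rangle>\sigma\quad\text{whenever }\|v\|=1\text{ and }\langle a_i,v\rangle=0\ \ \forall i\in J. \tag{11}$$

The further assumption made there, that $x^*$ is a local minimizer, will not be invoked.

**Lemma 3.3** *Under Assumptions 1–3 and (11), $W^k=H$ for all large $k$.*

*Proof.* We may suppose $H\not\succeq\sigma\,\mathrm{Id}$. By Theorem 3.2, $\rho_i^k\to\infty$ for $i\in J$ and $\rho_i^k\to0$ for $i\notin J$. Moreover, $H+\alpha\sum_{i\in J}a_ia_i^{\mathrm T}\succeq\sigma\,\mathrm{Id}$ for some $\alpha>0$. (This is Finsler's lemma: unit vectors violating the inequality for $\alpha=1,2,\dots$ would accumulate at a vector violating (11).)

Every sufficiently late reset therefore produces $\bar I=J$ and $\bar E=0$, which settles the case of infinitely many resets. Otherwise $\bar I$, $\bar\alpha$ and $\bar E$ are eventually constant. If the final $\bar E$ were nonzero, the absence of resets would give an $i\in\bar I$ with $0<\bar\alpha_i<\rho_i^k<\gamma^2\bar\alpha_i$ for all large $k$. This is impossible, since $\rho_i^k$ tends to $0$ or $\infty$. □

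**Theorem 3.4** *Let Assumptions 1–3 and (11) hold, and let $z_i^*\le z_{\rm u}$ for all $i$. Then $(x^k,z^k)\to(x^*,z^*)$ q-quadratically.*

*Proof.* By Theorem 3.2, $e:=\|(x-x^*,z-z^*)\|\to0$. Take $k$ large enough that $W=H$. The matrix $M$ of system (2) then converges to the matrix of the homogeneous system

$$Hu+A^{\mathrm T}y=0,\qquad z_i^*\langle a_i,u\rangle-s_i(x^*)y_i=0\quad\forall i\in I.$$

A solution of this system has $\langle a_i,u\rangle=0$ for $i\in J$ and $y_i=0$ for $i\notin J$. So $\langle u,Hu\rangle=-\langle Au,y\rangle=0$. Then $u=0$ by (11), and $y=0$ by regularity. Thus $M^{-1}$ is bounded.

*The full step.* Substitution from (1) and (2) verifies the identity

$$M\begin{bmatrix}x+d-x^*\\ \zeta-z^*\end{bmatrix}=-\begin{bmatrix}0\\ \big(\mu+(z_i-z_i^*)(s_i-s_i(x^*))\big)_{i\in I}\end{bmatrix}.$$

It also holds with $(p,\eta,0)$ in place of $(d,\zeta,\mu)$. That version gives $p=O(e)$, and so $\mu=O(e^\nu)=O(e^2)$. The displayed version now gives

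$$x+d-x^*=O(e^2),\qquad\zeta-z^*=O(e^2),\qquad d=O(e). \tag{12}$$

*The primal update.* Since $\delta\to0$ and $\psi>1$, Lemma 2.1(iii) gives $\tau>1$ for large $k$. Consider the ratios $s_i/\langle a_i,d\rangle$ that define $\bar t$. Those with $i\notin J$ exceed $1$ for large $k$. By (9) and (12), those with $i\in J$ are at least $z_i/\zeta_i=1+O(e)$. Hence $1\ge t\ge\min\{\bar t-\|d\|,1\}\ge1-O(e)$, and

$$x^{k+1}-x^*=(x+d-x^*)-(1-t)d=O(e^2).$$

*The dual update.* Since $z^*\ge0$, we have $r\le\|d\|^2+\|\zeta-z^*\|^2=O(e^2)$. The function $\Pi$ is 1-Lipschitz in each argument, and $\Pi(0,z_i^*)=z_i^*$. So

$$|z_i^{k+1}-z_i^*|\le r+|\zeta_i-z_i^*|=O(e^2).\qquad\square$$

Theorems 3.2 and 3.4 contain Theorems 3.9, 3.14, 4.9 and 4.14 of [AT07]. Theorem 3.2 also gives Propositions 3.11 and 4.11 of that paper without their strict complementarity hypothesis.

## 4 Refinement: Nonisolated Stationary Points

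Assumption 2 entered only in part (a) of the proof of Theorem 3.2. We now replace that part by Łojasiewicz's finite-length argument, in the discrete form used by Absil, Mahony and Andrews [AMA05].

The inequality required for this has an elementary proof. Splitting by index sets and using finiteness of the stationary values follows the error-bound approach of Luo and Tseng [LT92], which was applied to other interior methods in [Tse04, TBS11]. Related inequalities for squared-variable reformulations are studied in [OLPW24].

**Lemma 4.1** *There are a finite set $V\subset\mathbb R$ and constants $C,\varepsilon_0>0$ with the following property. If $x\in\mathcal F$, $y\in\mathbb R^m$ and $\varepsilon\in(0,\varepsilon_0]$ satisfy*

$$\|\nabla f(x)+A^{\mathrm T}y\|\le\varepsilon,\qquad s_i(x)y_i^2\le\varepsilon^3\quad\forall i\in I, \tag{13}$$

*then $|f(x)-v|\le C\varepsilon^2$ for some $v\in V$.*

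*Proof.* For $L\subseteq I$, consider the linear system in $(\bar x,\bar y)$

$$\nabla f(\bar x)+A^{\mathrm T}\bar y=0,\qquad s_i(\bar x)=0\ \ (i\in L),\qquad\bar y_i=0\ \ (i\notin L). \tag{14}$$

For any solution and any $x$, expansion of $f$ about $\bar x$ gives

$$f(x)-f(\bar x)=\sum_{i\in L}\bar y_is_i(x)+\tfrac12\langle x-\bar x,H(x-\bar x)\rangle. \tag{15}$$

If $x$ also comes from a solution of (14), the sum vanishes, and exchanging $x$ and $\bar x$ shows that $f(x)=f(\bar x)$. Each consistent system (14) thus determines one value of $f$. Let $V$ be the set of these values.

Given (13), take $L:=\{i:s_i(x)\le|y_i|\}$. Then $s_i(x)\le\varepsilon$ for $i\in L$ and $|y_i|\le\varepsilon$ for $i\notin L$, so $(x,y)$ satisfies (14) up to a residual $O(\varepsilon)$. There are finitely many such systems, and the residual of an inconsistent linear system is bounded away from zero. So, for $\varepsilon_0$ small enough, this system is consistent, and the pseudoinverse yields a solution $(\bar x,\bar y)=(x,y)+O(\varepsilon)$.

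For $i\in L$ we have $(y_is_i(x))^2\le\varepsilon^3s_i(x)\le\varepsilon^4$. Hence $\bar y_is_i(x)=y_is_i(x)+O(\varepsilon^2)=O(\varepsilon^2)$, and (15) gives the claim. □

**Theorem 4.2** *Theorems 3.2 and 3.4 remain true if Assumptions 1 and 2 are replaced by regularity of the accumulation point $x^*$ alone.*

*Proof.* It suffices to prove $x^k\to x^*$, since the arguments of Section 3 that follow part (a) use neither isolation nor regularity at other points. The numbers $h_k:=f(x^k)-f(x^*)$ are positive and decrease to zero. As $V$ is finite, $h_k\le|f(x^k)-v|$ for all $v\in V$ once $k$ is large.

Take such a $k$ with $x^k$ in the ball $B$ of Lemma 2.1. By (2), (6) and (7),

$$\nabla f(x)+A^{\mathrm T}\eta=-Wp=O(\delta^{1/2}),\qquad s_i\eta_i^2=z_i\rho_i\langle a_i,p\rangle^2\le z_i\langle p,(S-W)p\rangle=O(\delta).$$

Since $\delta$ is bounded, (13) holds with $y=\eta$ and $\varepsilon$ a fixed multiple of $\delta^{1/3}$. Therefore $h_k=O(\delta_k^{2/3})$. This follows from Lemma 4.1 if $\varepsilon\le\varepsilon_0$, and from boundedness of $h_k$ otherwise. Combining it with $\|d^k\|=O(\delta_k^{1/2})$ and (8), we obtain

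$$h_k^{3/4}\,\|x^{k+1}-x^k\|=O(t_k\delta_k)=O(h_k-h_{k+1}).$$

By concavity of $h\mapsto h^{1/4}$, there is thus a constant $C'$ such that

$$\|x^{k+1}-x^k\|\le C'\big(h_k^{1/4}-h_{k+1}^{1/4}\big)\quad\text{for all large $k$ with }x^k\in B. \tag{16}$$

Choose a large $k_0$ for which $\|x^{k_0}-x^*\|+C'h_{k_0}^{1/4}$ is less than the radius of $B$. Summing (16) shows, by induction, that all later iterates lie in $B$ and that $\sum_k\|x^{k+1}-x^k\|<\infty$. The sequence therefore converges, and its limit is $x^*$. □

## 5 Conclusion

The global and quadratic convergence results of [AT07] follow, for both algorithms, from one lemma of uniform estimates, the limit relation (10), and an exact formula for the Newton error. With the argument of Section 4, any regular accumulation point is a KKT point and is the limit of the primal sequence. As in [AT07], the existence of an accumulation point is a hypothesis; it holds, for instance, when $\{x\in\mathcal F:f(x)\le f(x^0)\}$ is bounded. Nothing is claimed about sequences with no regular accumulation point.
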